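\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Power Enhancement Without Local Asymptotic Normality:\\ Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{kp} proved that, under a marginal local asymptotic normality (LAN) condition, every test of asymptotic size below one can be improved by the power enhancement principle once the number of parameters diverges: slowly in general, and at any rate if the models are nested. We determine the exact scope of this phenomenon for i.i.d.~data. To an arbitrary model, which need not be smooth, dominated or finite-dimensional, we attach an index that records how many $U$-statistics, and of what order, are needed to separate the null from the alternatives at a given Hellinger distance. Their conclusions hold \emph{if and only if} this index diverges. For star-shaped models we also decide the question at each individual growth rate, without nesting. For convex models the outcome is a dichotomy: either every test of asymptotic size below one can be enhanced, or a test based on a bounded number of sample means cannot. For dependent data we weaken marginal LAN to a condition that allows random information.
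\end{abstract}

\section{Introduction}

A test of a high-dimensional hypothesis often misses alternatives that some other test detects with ease. The power enhancement principle of \cite{fan} repairs this by adding a second test whose size tends to zero. \cite{kp}, henceforth KP, asked whether the repair can ever be completed, that is, whether some test of asymptotic size below one admits no further enhancement. They showed that such tests exist in regular i.i.d.~models of fixed dimension (their Theorem 4.1). Their main result is that, under marginal LAN, none exists if the dimension diverges slowly (their Theorem 5.2), or diverges at any rate in nested models (their Theorem 5.4).

These are sufficient conditions, and they leave two questions open.
\begin{itemize}
\item Which property of a model is responsible for the conclusion? What should replace LAN and the count of parameters if one wants an equivalence?
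\item What happens at a given growth rate when the models are not nested, or when the parameter space is restricted? KP propose restricted parameter spaces as a topic for further research.
\end{itemize}

We answer the first question for all i.i.d.~models. We define a \emph{separation index} $D_d$ of the $d$-th model and prove in Theorem \ref{thm:main} that the three theorems of KP become equivalences when the dimension is replaced by $D_d$. No regularity condition remains. The index can be infinite in a model with two parameters, and it can stay bounded in a linear regression with a diverging number of unrestricted coefficients.

Theorem \ref{thm:rate} answers the second question for all i.i.d.~models that are star-shaped about the null, and gives a simpler answer for convex ones. Theorem \ref{thm:orth} reduces the index to angles between scores when likelihood ratios have light tails near the null. The necessity statements use the i.i.d.~structure. For dependent data we prove only a sufficient condition, Theorem \ref{thm:dep}, which contains both main theorems of KP and also covers unit root problems.

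\subsection{Asymptotic enhanceability in a multinomial model}\label{sec:cell}

Let $X_1,\dots,X_n$ be i.i.d.~on $d=d(n)\ge2$ cells. Under the null their law $P$ is uniform. Under the alternative one unknown cell $a$ carries extra mass:
\begin{equation}\label{eq:cell}
Q=(1-t)P+t\delta_a,\qquad 0<t\le1,\quad a\in\{1,\dots,d\}.
\end{equation}
For bounded $d$ the standardized cell counts detect everything that can be detected. For slowly growing $d$ there are too many nearly orthogonal directions, as in KP. For $d=n^2$ the picture changes again. The detectable alternatives are those with $nt\to\infty$. Each of them puts three observations in one cell with probability tending to one, whereas under the null this has probability at most $n^3/d^2\to0$. The test that looks for a triple tie therefore cannot be enhanced.

Our results give the complete answer (Section \ref{sec:examples}). An unenhanceable test of asymptotic size below one exists if and only if, for some $c>0$ and all large $n$,
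\begin{equation}\label{eq:cellanswer}
d(n)\le 1/c\qquad\text{or}\qquad d(n)\ge n^{1+c}.
\end{equation}
In Example 2 of KP enhanceability fails at a fast rate because nothing can be detected at all; there is no such degeneracy here. When $d\asymp n^{q/(q-1)}$, separating the null from the alternatives in the sense of Section \ref{sec:index} takes a statistic of order $q$, such as the number of $q$-fold ties. This is why the general criterion involves $U$-statistics of all orders.

\subsection{Related literature}

The closest work is that of KP and its sequels. In the Gaussian sequence model, \cite{kp2} show that every test can be improved against highly sparse alternatives, and \cite{kp3} show that the alternatives gained over the likelihood ratio test have vanishing relative volume. \cite{hansen} enhance a particular test for covariance matrices. The mixture argument behind the theorem of KP is taken from \cite{ingster}, and \cite{janssen} proved that a test has substantial local power in only finitely many orthogonal directions. \cite{apv} relate the detection radius of a set of Gaussian means to its geometry. We know of no earlier necessary and sufficient condition for the conclusions of KP.

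The existence of uniformly consistent tests against a fixed set of alternatives is a classical subject; see \cite{kraft}, \cite{lcs} and \cite{ermakov}, and \cite{lrr} for undominated hypotheses. Our index is a scale-dependent version of the separation by functions of finitely many observations used by \cite{lcs}. Combining tests over Hellinger shells goes back to \cite{lecam}.

Several further tools are borrowed. We use the decomposition of \cite{hoeffding}, with mixed norms of the kind that appear in \cite{glz}. Cutting such an expansion off at a fixed order is familiar from the low-degree method \citep{kwb}, although our conclusions concern all tests. The averaging step for convex models is a device of \cite{dg}. The count of nearly orthogonal scores in Section \ref{sec:orth} resembles the statistical query dimension of \cite{blum}.

\section{Framework}

Consider experiments $(\Omega_{n,d},\mathcal A_{n,d},\{\PP_{n,d,\theta}:\theta\in\Theta_d\})$ for $n,d\in\N$, with expectations $\E_{n,d,\theta}$. Here $\Theta_d$ is any set with a distinguished element $0$, and the null hypothesis is $\theta=0$. Thus $d$ labels the model and need not count parameters. A \emph{rate} is a non-decreasing unbounded sequence in $\N$. A test is a measurable function with values in $[0,1]$. The two assumptions below are used only where stated.

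\begin{assumption}[I.i.d.~data]\label{as:iid}
$\PP_{n,d,\theta}$ is the $n$-fold product of a probability measure $P_{d,\theta}$ on a measurable space $\mathcal X_d$. The model $\cQ_d=\{P_{d,\theta}:\theta\in\Theta_d\}$ contains a measure other than the null $P_d=P_{d,0}$.
\end{assumption}

\begin{assumption}[Nesting; Assumption 3 of KP]\label{as:nest}
For $d_1<d_2$ there is a map $F:\Theta_{d_1}\to\Theta_{d_2}$ with $F(0)=0$ such that, for every $n$, the power functions in experiment $(n,d_1)$ are exactly the functions $\theta\mapsto\E_{n,d_2,F(\theta)}\varphi$, where $\varphi$ is a test in experiment $(n,d_2)$.
\end{assumption}

We write $\TV(Q,P)=\sup_A|Q(A)-P(A)|$ and $H^2(Q,P)=\int(\sqrt{dQ}-\sqrt{dP})^2\in[0,2]$. A finite signed measure $S$ has positive part $S_+$ and total variation norm $\|S\|_1$.

\section{Asymptotic enhanceability and the main question}

Fix a non-decreasing sequence $d(n)$. The \emph{asymptotic size} of tests $\varphi_n$ is $\limsup_n\E_{n,d(n),0}\varphi_n$. Following KP, we call $\varphi_n$ \emph{enhanceable} if there are tests $\nu_n$ and parameters $\theta_n\in\Theta_{d(n)}$ with
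\[
\E_{n,d(n),0}\nu_n\to0,\qquad \E_{n,d(n),\theta_n}\nu_n\to1,\qquad \liminf_n\E_{n,d(n),\theta_n}\varphi_n<1 .
\]
The enhanced test is $\min(\varphi_n+\nu_n,1)$. Tests $\nu_n$ with the first two properties exist exactly when $\TV(\PP_{n,d(n),\theta_n},\PP_{n,d(n),0})\to1$, and we then call $\theta_n$ \emph{distinguishable}. So a test is unenhanceable exactly when it is consistent against every distinguishable sequence.

The Hellinger affinity of $Q^n$ and $P^n$ is $(1-H^2(Q,P)/2)^n$. Under Assumption \ref{as:iid}, therefore, $\theta_n$ is distinguishable if and only if $nH^2(P_{d(n),\theta_n},P_{d(n)})\to\infty$. Also,
\begin{equation}\label{eq:tv}
\TV(Q^n,P^n)\ge1-e^{-nH^2(Q,P)/2}.
\end{equation}

We say that \emph{universal enhanceability} holds along $d(n)$ if every sequence of tests of asymptotic size below one is enhanceable. The conclusions of Theorems 5.2 and 5.4 of KP read as follows.
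\begin{itemize}
\item[(S)] There is a rate $p(n)$ such that universal enhanceability holds along every rate $d(n)\le p(n)$.
\item[(A)] Universal enhanceability holds along every rate.
\end{itemize}
Our main question is:
\begin{center}\emph{Which arrays of experiments satisfy \textup{(S)}, and which nested arrays satisfy \textup{(A)}?}\end{center}

\section{The separation index}\label{sec:index}

Fix a null $P$ on $\mathcal X$ and a real number $m\ge1$. An \emph{$m$-kernel of order $q\ge1$} is a symmetric measurable function $f:\mathcal X^q\to\R$ such that
\begin{equation}\label{eq:kernel}
m^i\int f^2(x_1,\dots,x_q)\,dP(x_1)\cdots dP(x_i)\le1\qquad\text{for }0\le i\le q\text{ and all }x_{i+1},\dots,x_q .
\end{equation}
For $q=1$ this says that $|f|\le1$ and $m\int f^2dP\le1$. An $n$-kernel is an $m$-kernel whenever $m\le n$. For finite signed measures we put
\[
f[\Delta_1,\dots,\Delta_q]=\int f\,d(\Delta_1\otimes\dots\otimes\Delta_q),\qquad f[\Delta]=f[\Delta,\dots,\Delta].
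\]
If $X_1,\dots,X_n$ are i.i.d.~with law $Q$, then $f[m(Q-P)]$ is the mean of the $U$-statistic
\begin{equation}\label{eq:U}
U_n(f)=m^q\binom nq^{-1}\sum_{i_1<\dots<i_q}f[\delta_{X_{i_1}}-P,\dots,\delta_{X_{i_q}}-P].
\end{equation}

\begin{definition}
Under Assumption \ref{as:iid}, the \emph{shell} at scale $m$ is
\[
\cS_d(m)=\{Q\in\cQ_d:1\le mH^2(Q,P_d)\le2\}.
\]
Let $D_d(m)$ be the least $k\in\N$ for which there are $m$-kernels $f_1,\dots,f_k$ of orders at most $k$ with
\[
\max_{i\le k}\big|f_i[m(Q-P_d)]\big|\ge1/k\qquad\text{for every }Q\in\cS_d(m),
\]
and let $D_d(m)=\infty$ if there is no such $k$. Define $D^1_d(m)$ in the same way, allowing only kernels of order one. The \emph{separation index} is $D_d=\limsup_{m\to\infty}D_d(m)$ if all $D_d(m)$ are finite, and $D_d=\infty$ otherwise.
\end{definition}

The definition refers to no test and no growth rate. The normalization \eqref{eq:kernel} is the appropriate one because it works in both directions. It bounds the variance of \eqref{eq:U} under every alternative, however singular (Lemma \ref{lem:var}). It is also satisfied by the terms in the expansion of every power function, with constants free of $n$ and $P$:

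\begin{proposition}\label{prop:exp}
For every test $\varphi$ on $\mathcal X^n$ there are $n$-kernels $f_q$ of order $q$, $1\le q\le n$, such that every probability measure $Q$ satisfies
\[
\int\varphi\,dQ^n-\int\varphi\,dP^n=\sum_{q=1}^n\frac{2^q}{\sqrt{q!}}\,f_q[n(Q-P)].
\]
\end{proposition}

All proofs are given in Section \ref{sec:app}.

\section{Characterizations of universal enhanceability}

\subsection{Fixed models, slow rates and nested models}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:iid} hold.
\begin{enumerate}
\item Let $d(n)\equiv d$. Universal enhanceability holds if and only if $D_d=\infty$. If $D_d<\infty$, then for every $\alpha>0$ there are unenhanceable tests of asymptotic size at most $\alpha$.
\item \textup{(S)} holds if and only if $D_d\to\infty$. If $D_d\not\to\infty$, then below any given rate there is a rate along which, for every $\alpha>0$, there are unenhanceable tests of asymptotic size at most $\alpha$.
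\item Under Assumption \ref{as:nest}, \textup{(A)} holds if and only if $D_d\to\infty$.
\end{enumerate}
\end{theorem}

The proof gives more information on both sides. The unenhanceable tests are explicit: they reject when one of the statistics \eqref{eq:U} attached to the dyadic shells is large. On the other side, every test has a distinguishable sequence of alternatives against which, along a subsequence, its power exceeds its size by at most $o(1)$.

\subsection{A given rate, without nesting}

Call $\cQ_d$ \emph{star-shaped} if it contains $(1-t)P_d+tQ$ whenever $Q\in\cQ_d$ and $0\le t\le1$. Contamination models have this property. So do all convex models, such as mixture models and multinomial or density models under convex restrictions. The null may lie on the boundary, and likelihood ratios need not exist.

\begin{theorem}\label{thm:rate}
Let Assumption \ref{as:iid} hold with star-shaped models. Let $d(n)$ be any non-decreasing sequence along which a distinguishable sequence exists. The following are equivalent.
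\begin{itemize}
\item[(a)] There are unenhanceable tests of asymptotic size below one.
\item[(b)] For every $\alpha>0$ there are unenhanceable tests of asymptotic size at most $\alpha$.
\item[(c)] $\limsup_nD_{d(n)}(n/R)<\infty$ for some $R\ge1$.
\end{itemize}
If the models are convex, these are also equivalent to
\begin{itemize}
\item[(d)] $\limsup_nD^1_{d(n)}(n/R)<\infty$ for some $R\ge1$.
\end{itemize}
Under \textup{(c)} the tests in \textup{(b)} can be taken as $\mathbf 1\{\max_{i\le k}|U_n(f_{i,n})|>C\}$, with $k$, $C$ and the orders of the kernels bounded in $n$. Under \textup{(d)} the statistics can be taken to be centered sample means.
\end{theorem}

The choice $d(n)=n$ lets the model vary freely with the sample size. The theorem thus settles the question of KP about restricted parameter spaces whenever the restricted model is star-shaped. The implication from (a) to (c) does not use star-shapedness. Hence, in any i.i.d.~array that has a distinguishable sequence along $d(n)$, failure of (c) implies universal enhanceability.

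Convexity cannot be dropped in (d): the model \eqref{eq:cell} with $d(n)=n^2$ satisfies (c) but not (d). In a convex model the extra mass can be spread over many cells, which removes the ties and keeps the alternative distinguishable. The proof shows that, whenever (d) fails, either this mechanism or orthogonality is available.

\subsection{Computing the index from scores}\label{sec:orth}

The next condition holds in models that are $\mathbb L_2$-differentiable at the null with nonsingular information, provided $H(P_{d,\theta},P_d)\to0$ forces $\theta\to0$. It also allows densities with jumps between positive levels.

\begin{assumption}\label{as:tail}
There is an $M\ge2$ such that, for each fixed $d$, $\|(Q-MP_d)_+\|_1=o(H^2(Q,P_d))$ as $H(Q,P_d)\to0$ with $Q\in\cQ_d$.
\end{assumption}

Define the score of $Q$ as $g_Q=\min(dQ/dP_d,M)-1$, using the absolutely continuous part of $Q$. Let $\kappa_d$ be the supremum of the integers $N\ge0$ such that, for arbitrarily large $m$, the shell $\cS_d(m)$ contains $N$ measures whose scores have pairwise cosines in $L^2(P_d)$ of modulus at most $1/N$.

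\begin{theorem}\label{thm:orth}
Let Assumptions \ref{as:iid} and \ref{as:tail} hold. Then $\kappa_d\to\infty$ implies $D_d\to\infty$, and $\kappa_d=\infty$ implies $D_d=\infty$. Both converses hold if, for each fixed $d$ and $\varepsilon>0$, there are tests with size tending to zero and power tending to one uniformly on $\{Q\in\cQ_d:H(Q,P_d)\ge\varepsilon\}$.
\end{theorem}

A topological argument now shows that counting parameters suffices as soon as the null lies approximately midway between opposite alternatives. No derivative, information matrix or rate of convergence is required.

\begin{corollary}\label{cor:bu}
Let Assumption \ref{as:iid} hold. Suppose that each $\Theta_d$ contains a closed ball about the origin of $\R^d$ on which $\theta\mapsto P_{d,\theta}$ is Hellinger continuous and equals $P_d$ only at $0$. Suppose also that, for each fixed $d$,
\[
H\big(\tfrac12(P_{d,\theta}+P_{d,-\theta}),P_d\big)=o\big(H(P_{d,\theta},P_d)\big)\qquad\text{as }\theta\to0 .
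\]
Then $D_d\to\infty$. Hence \textup{(S)} holds, and so does \textup{(A)} under Assumption \ref{as:nest}.
\end{corollary}

In general, however, a diverging number of parameters is neither necessary nor sufficient.

\begin{example}[Threshold model]
Let $x$ be uniform on $[0,1]$ and $y\in\{-1,1\}$, with $\E(y\mid x)=\beta\mathbf 1\{x\le s\}$, where $|\beta|\le1$ and $0<s\le1$. The null is $\beta=0$. Assumption \ref{as:tail} holds with $M=2$. The scores $\beta y\mathbf 1\{x\le s\}$ for thresholds $s<s'$ have a cosine of modulus $\sqrt{s/s'}$. For large $m$, each of the thresholds $N^{-2l}$, $1\le l\le N$, occurs in the shell at scale $m$. So the index is infinite, and universal enhanceability holds with two parameters.
\end{example}

\begin{example}[Linear regression with a discontinuous error density]\label{ex:reg}
Let $y=x'\theta+u$ with $\theta\in\R^d$. Let the random regressor $x$ be bounded with $\E xx'$ nonsingular, and let $u$ be independent of $x$ with density $\frac13e^{-|u|}(1+\mathbf 1\{u\ge0\})$. This is the running example of KP with a jump in the error density. Put $|\theta|_d=\E|x'\theta|$. We show in Section \ref{sec:examples} that (S) holds if and only if, for every $N$ and all large $d$, there are $v_1,\dots,v_N\in\R^d$ with
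\begin{equation}\label{eq:reg}
|v_l|_d=1,\qquad |v_l-v_{l'}|_d\ge2-1/N\quad(l\ne l').
\end{equation}
This holds if $x$ consists of $d$ group indicators. It fails if $x$ is uniform on the unit sphere: the norm is then Euclidean, and among four unit vectors two are at distance at most $\sqrt{8/3}<7/4$. With that design there are unenhanceable tests of arbitrarily small size although the number of coefficients diverges.
\end{example}

\subsection{Dependent data}

For general arrays we replace LAN by a locally quadratic condition in the sense of \cite{jeg}.

\begin{assumption}\label{as:laq}
For each $d$ there are $N=N(d)\in\N$ and parameters $\theta_{n,d}(h)\in\Theta_d$, $h\in\R^N$, whose likelihood ratios converge under the null, in finite-dimensional distributions as $n\to\infty$, to
\[
L_d(h)=\exp(h'Z_d-h'J_dh/2),\qquad\text{where }\E L_d(h)=1 .
\]
Here $Z_d$ is a random vector and $J_d$ is a symmetric random matrix. The law of $(Z_{d,i},J_{d,ii})$ depends on neither $i$ nor $d$, and $J_{d,ii}>0$ almost surely. For every $\varepsilon>0$, $N^{-2}\sum_{i,j}\PP(J_{d,ij}>\varepsilon)\to0$ as $d\to\infty$.
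\end{assumption}

\begin{theorem}\label{thm:dep}
Assumption \ref{as:laq} implies \textup{(S)}. Together with Assumption \ref{as:nest} it implies \textup{(A)}.
\end{theorem}

After a linear change of the local parameter, marginal LAN is the case $N=d$, $J_d=I_d$. For an array outside that case, let $y_t=(I_d+\Pi)y_{t-1}+u_t$ with $y_0=0$ and i.i.d.~$N_d(0,I_d)$ errors, and test $\Pi=0$. The parameters $\Pi=\operatorname{diag}(h)/n$ give $Z_{d,i}=\int_0^1W_i\,dW_i$ and $J_d=\operatorname{diag}(\int_0^1W_i^2\,dt)$ with independent Brownian motions $W_i$. Padding $\Pi$ with zeros gives Assumption \ref{as:nest}, so (A) holds.

\section{Conclusion}

For i.i.d.~data, the impossibility result of KP holds precisely when no bounded collection of $U$-statistics of bounded order separates the null from each small Hellinger shell along a subsequence of the models. LAN with many parameters is one way for this to happen. In convex models the criterion simplifies: if some test of asymptotic size below one is free of removable blind spots, then so is a test based on a bounded number of sample means. We have not obtained a necessary condition for dependent data, or an exact criterion at a single prescribed rate for models that are not star-shaped.

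\section{Appendix}\label{sec:app}

We drop the index $d$ when it is fixed. For a finite signed measure $\Delta$ put
\[
\|\Delta\|_{(m)}=\inf\big\{\|g\|_{L^2(mP)}+\|S\|_1:\ \Delta=g\cdot mP+S\big\}.
\]
A kernel of order zero is a number in $[-1,1]$.

\subsection{Auxiliary results on kernels}

\begin{lemma}\label{lem:basic}
Let $f$ be an $m$-kernel of order $q$.
\begin{enumerate}
\item The function $\int f(\cdot,x)\,\Delta(dx)$ is $\|\Delta\|_{(m)}$ times an $m$-kernel of order $q-1$. In particular, $|f[\Delta_1,\dots,\Delta_q]|\le\prod_i\|\Delta_i\|_{(m)}$.
\item Let $\Delta=m(Q-P)$, $\rho=\|\Delta\|_{(m)}$ and $h=\sqrt m\,H(Q,P)$. Every decomposition $\Delta=g\cdot mP+S$ satisfies $h\le\|g\|_{L^2(mP)}+\|S\|_1^{1/2}$. Moreover,
\[
h\le\rho+\sqrt\rho,\qquad \rho\le3h+2h^2 .
\]
In particular, $\rho\le9$ on $\cS(m)$.
\item With $\rho$ as in Part 2, $m^q\int f^2dQ^q\le(1+\rho)^q$.
\end{enumerate}
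\end{lemma}

\begin{proof}
1. Let $\Delta=g\cdot mP+S$, and take the $L^2((mP)^i)$-norm in $i$ of the first $q-1$ variables. By the Cauchy--Schwarz inequality and \eqref{eq:kernel} for $i+1$, the norm of $\int f(\cdot,x)g(x)\,mP(dx)$ is at most $\|g\|_{L^2(mP)}$. By Minkowski's inequality, that of $\int f(\cdot,x)S(dx)$ is at most $\|S\|_1$. Take the infimum over decompositions.

2. Let $u$, $v$, $s$ be densities of $P$, $Q$, $S/m$ with respect to a common measure. Then $v=(1+g)u+s\ge0$, so
\[
|\sqrt v-\sqrt u|\le\big|\sqrt v-\sqrt{(1+g)_+u}\big|+\big|\sqrt{(1+g)_+}-1\big|\sqrt u\le\sqrt{|s|}+|g|\sqrt u .
\]
This gives both upper bounds on $h$. To bound $\rho$, take $g=\min(dQ/dP,4)-1$ and $S=m(Q-4P)_+$. For $z\ge0$ we have $|\min(z^2,4)-1|\le3|z-1|$ and $z^2-4\le2(z-1)^2$. Hence $\|g\|_{L^2(mP)}\le3h$ and
\begin{equation}\label{eq:spike}
\|(Q-4P)_+\|_1\le2H^2(Q,P).
\end{equation}

3. Let $\mathcal W_q$ be the class of nonnegative functions on $\mathcal X^q$ whose integrals against $mP$ in any subset of the variables, including the empty subset, are at most one. A function $w\in\mathcal W_1$ is an $m$-kernel, so $m\int w\,dQ=m\int w\,dP+w[\Delta]\le1+\rho$. Apply this to the partial integrals of a function in $\mathcal W_q$. It follows that integrating one variable against $mQ$ maps $\mathcal W_q$ into $(1+\rho)\mathcal W_{q-1}$. Iterate, starting from $f^2\in\mathcal W_q$.
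\end{proof}

\begin{lemma}\label{lem:var}
Let $f$ be an $m$-kernel of order $q\le k$, let $n\ge\max(m,k)$, and let $\rho=\|m(Q-P)\|_{(m)}$. Under $Q^n$,
\[
\operatorname{Var}U_n(f)\le C_k\,\frac mn\,(1+\rho)^{2q-1},
\]
where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Let $f_l$ be obtained from $f$ by integrating $q-l$ variables against $m(Q-P)$. Substituting $\delta_x-P=(\delta_x-Q)+(Q-P)$ in \eqref{eq:U} gives
\[
U_n(f)=\sum_{l=0}^q\binom ql\binom nl^{-1}m^l\sum_{i_1<\dots<i_l}f_l[\delta_{X_{i_1}}-Q,\dots,\delta_{X_{i_l}}-Q].
\]
Terms with different index sets are orthogonal. Each term of the inner sum is an orthogonal projection of $f_l$ in $L^2(Q^l)$. By Parts 1 and 3 of Lemma \ref{lem:basic}, its second moment is at most $\rho^{2(q-l)}(1+\rho)^lm^{-l}$. Since $\binom nl\ge(n/l)^l$, the variance is at most $\sum_{l=1}^q\binom ql^2l^l(m/n)^l(1+\rho)^{2q-l}$.
\end{proof}

\begin{lemma}\label{lem:bessel}
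Let $\sigma\ge1$. Let $g_1,\dots,g_N\in L^2(mP)$ have norms at most $\sigma$ and pairwise inner products of modulus at most $\sigma^2/N$. For any $m$-kernels $f_1,\dots,f_k$ of orders at most $k$ there is an $l$ with
\[
\max_i f_i[g_l\cdot mP]^2\le2k\sigma^{2k}/N .
\]
\end{lemma}

\begin{proof}
The Gram matrix of the functions $g_l^{\otimes q}$ in $L^2((mP)^q)$ has absolute row sums, and hence operator norm, at most $2\sigma^{2q}$. A kernel of order $q$ has norm at most one in that space. Thus $\sum_lf_i[g_l\cdot mP]^2\le2\sigma^{2k}$ for each $i$. Sum over $i$ and average over $l$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exp}}

Averaging over permutations leaves the power function unchanged, so assume that $\varphi$ is symmetric. Put $w_q=\binom nqn^{-q}\le1/q!$ and
\[
\varphi_q(x_1,\dots,x_q)=\int\varphi\,d\big((\delta_{x_1}-P)\otimes\dots\otimes(\delta_{x_q}-P)\otimes P^{n-q}\big).
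\]
Expanding $Q^n=(P+(Q-P))^n$ shows that the difference in the proposition equals $\sum_{q=1}^nw_q\varphi_q[n(Q-P)]$.

Fix $0\le i\le q$ and $x_{i+1},\dots,x_q$. Integrating $q-i$ variables of $\varphi$ against the measures $\delta_{x_l}-P$, $i<l\le q$, leaves a symmetric function of $n'=n-q+i$ variables that is bounded by $2^q$. Its $\binom{n'}i$ Hoeffding components of order $i$ are orthogonal under $P^{n'}$, and each is a copy of $\varphi_q(\cdot,x_{i+1},\dots,x_q)$. Hence $\binom{n'}i\int\varphi_q^2\,dP^i\le4^q$. Also,
\[
\binom nq\Big/\binom{n'}i=\frac{n!}{n'!}\,\frac{i!}{q!}\le n^{q-i}.
\]
Together these give $n^i\int(w_q\varphi_q)^2dP^i\le4^qw_q\le4^q/q!$. So $f_q=2^{-q}\sqrt{q!}\,w_q\varphi_q$ is an $n$-kernel. \qed

\subsection{Passing from fixed models to rates}

In this subsection the array is arbitrary. Let $t_{n,d}=\sup_\theta\TV(\PP_{n,d,\theta},\PP_{n,d,0})$. Let $b_{n,d}$ be the infimum of all $\varepsilon>0$ such that for every test $\varphi$ there is a $\theta\in\Theta_d$ with
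\[
\E_{n,d,\theta}\varphi\le\E_{n,d,0}\varphi+\varepsilon\qquad\text{and}\qquad\TV(\PP_{n,d,\theta},\PP_{n,d,0})\ge1-\varepsilon .
\]
The next lemma refines the diagonal argument of KP. For each model it needs information only along a subsequence of sample sizes.

\begin{lemma}\label{lem:diag}
\begin{enumerate}
\item If $t_{n,d(n)}\to1$ and $\liminf_nb_{n,d(n)}=0$, then universal enhanceability holds along $d(n)$.
\item Suppose that $\lim_nt_{n,d}=1$ for every $d$, and that $\beta_d=\liminf_nb_{n,d}$ tends to zero. Then \textup{(S)} holds, and so does \textup{(A)} under Assumption \ref{as:nest}.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\varphi_n$ be given. Along a subsequence with $b_{n,d(n)}\to0$, choose $\theta_n$ as in the definition of $b_{n,d(n)}$, with $\varepsilon=b_{n,d(n)}+1/n$. For the other $n$, choose $\theta_n$ at total variation distance at least $t_{n,d(n)}-1/n$ from the null. This sequence is distinguishable, and the lower limit of the power of $\varphi_n$ against it is at most the asymptotic size of $\varphi_n$.

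2. Choose $N_1<N_2<\cdots$ such that two properties hold for every $d\le j$. First, $t_{n,d}\ge1-1/j$ for all $n\ge N_j$. Second, the block $[N_j,N_{j+1})$ contains an $n$ with $b_{n,d}\le\beta_d+1/j$. Let $p(n)=\lceil j/2\rceil$ on the $j$-th block, and $p(n)=1$ for $n<N_1$.

Let $d(n)\le p(n)$ be a rate. Then $t_{n,d(n)}\to1$. If $d(n)$ increased within every block from the $j_0$-th on, it would exceed $j-j_0$ at the end of the $j$-th block, which is impossible for large $j$. So it is constant on infinitely many blocks. Each of these contains an $n$ with $b_{n,d(n)}\le\beta_{d(n)}+1/j$, and Part 1 gives (S).

Under Assumption \ref{as:nest}, $t_{n,d}$ is non-decreasing and $b_{n,d}$ is non-increasing in $d$, because $F$ preserves power functions and hence total variation distances from the null. So every rate satisfies $t_{n,d(n)}\to1$ and $\liminf_nb_{n,d(n)}\le\inf_d\beta_d=0$.
\end{proof}

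\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection*{Step 1: A large index produces blind spots}

Put
\[
\eta(R,k)=\frac1k\sum_{q=1}^k\frac{(2R)^q}{\sqrt{q!}}+\sum_{q>k}\frac{(18R)^q}{\sqrt{q!}} .
\]
For fixed $R$ this tends to zero as $k\to\infty$. Suppose that $m\le n\le Rm$ and $D_d(m)>k$. Given a test, take the kernels of Proposition \ref{prop:exp}, with $f_q=0$ for $q>n$. They are $m$-kernels, so some $Q\in\cS_d(m)$ satisfies $|f_q[m(Q-P_d)]|<1/k$ for all $q\le k$. For $q>k$ this quantity is at most $9^q$ by Lemma \ref{lem:basic}. The power at $Q$ therefore exceeds the size by at most $\eta(R,k)$. With \eqref{eq:tv} we obtain
\begin{equation}\label{eq:blind}
b_{n,d}\le\max\{\eta(R,k),\,e^{-n/(2m)}\}\qquad\text{if }m\le n\le Rm\text{ and }D_d(m)>k .
\end{equation}

If $D_d(m)=\infty$ for some $m$, letting $k\to\infty$ gives $b_{n,d}\le e^{-n/(2m)}$ for $n\ge m$, so $\beta_d=0$. If $D_d(m)>k$ for arbitrarily large $m$, the choice $n=\lfloor Rm\rfloor$ gives
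\[
\beta_d\le\max\{\eta(R,k),e^{-R/2}\}\qquad\text{for every }R\ge2 .
\]
This bound thus holds whenever $D_d>k$. Hence $D_d=\infty$ implies $\beta_d=0$, and $D_d\to\infty$ implies $\beta_d\to0$. Assumption \ref{as:iid} gives $t_{n,d}\to1$ for each $d$. Lemma \ref{lem:diag} now proves the three ``if'' statements.

\subsubsection*{Step 2: A bounded index produces unenhanceable tests}

Suppose that $D_d(m)\le k$ and $n\ge\max(m,k)$, and take kernels $f_1,\dots,f_k$ as in the definition. Let $\psi_m$ reject if $\max_i|U_n(f_i)|\ge1/(2k)$. By Lemma \ref{lem:var} and Chebyshev's inequality, both the size of $\psi_m$ and its type II error on $\cS_d(m)$ are at most $B_km/n$, where $B_k\ge k$ depends only on $k$.

Now let $D_d\le k$, and choose $m_0$ with $D_d(m)\le k$ for all $m\ge m_0$. From here on $m$ runs through $1,2,4,\dots$; the corresponding shells cover $\cQ_d\setminus\{P_d\}$. For $m<m_0$, construct $\psi_m$ with the finite number $D_d(m)$ in place of $k$. Put $c_d=k+\sum_{m<m_0}B_{D_d(m)}m$.

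For $R\ge1$ and $n\ge c_d$, let $\varphi_{n,d}$ be the maximum of all $\psi_m$ with $m<m_0$ or $m\le n/R$. Its size is at most
\[
2B_k/R+c_d/n .
\]
If $nH^2(Q,P_d)\ge2R$, then $Q$ lies in a shell with $m\le2/H^2(Q,P_d)\le n/R$. The type II error at $Q$ is then at most
\[
\frac{2B_k}{nH^2(Q,P_d)}+\frac{c_d}n .
\]
Consequently, if $D_{d(n)}\le k$ eventually and $c_{d(n)}/n\to0$, then $\varphi_{n,d(n)}$ is consistent against every distinguishable sequence. Its asymptotic size is at most $2B_k/R$, and $R$ is arbitrary. This completes Part 1.

If $D_d\not\to\infty$, the set $\mathcal D=\{d:D_d\le k\}$ is infinite for some $k$. Given a rate $p(n)$, let $d(n)$ be the largest $d\in\mathcal D$ with $d\le p(n)$ and $c_d\le\sqrt n$, and let $d(n)=1$ if there is none. This is a rate to which the preceding paragraph applies. So (S) and (A) both fail, which completes Parts 2 and 3. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

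Clearly (b) implies (a), and (d) implies (c). If (c) fails, then \eqref{eq:blind} with $m=n/R$ gives $\liminf_nb_{n,d(n)}\le e^{-R/2}$ for every $R\ge1$. By Lemma \ref{lem:diag}, (a) fails. Two implications remain.

\subsubsection*{Step 1: (c) implies (b)}

Let $m=n/R$. For large $n$ take kernels $f_1,\dots,f_k$ witnessing $D_{d(n)}(m)\le k$. By Lemma \ref{lem:var}, the test $\mathbf 1\{\max_i|U_n(f_i)|>C\}$ has size at most $kC_k/C^2$.

Let $Q$ belong to the model, with $mH^2(Q,P)\ge1$, and put $\Delta=m(Q-P)$ and $\rho=\|\Delta\|_{(m)}$. By star-shapedness and continuity, $P+t(Q-P)$ lies in the shell at scale $m$ for some $t\in(0,1]$. Then $t\rho\le9$. Some $f_i$, of order $q$ say, therefore satisfies
\[
|f_i[\Delta]|\ge t^{-q}/k\ge(\rho/9)^q/k .
\]
The variance of $U_n(f_i)$ is at most $C_k(1+\rho)^{2q-1}$. Along a distinguishable sequence $\rho\to\infty$ by Lemma \ref{lem:basic}, so the power tends to one by Chebyshev's inequality. Under (d) the same construction uses only kernels of order one.

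\subsubsection*{Step 2: For convex models, (a) implies (d)}

Suppose that (d) fails. Choose $n_1<n_2<\cdots$ with $D^1_{d(n_j)}(n_j/j)>j^2$. For given $j$ write $n=n_j$, $P=P_{d(n)}$, $\lambda=nP$ and $\|\cdot\|=\|\cdot\|_{(n)}$, and let ``kernel'' mean $n$-kernel. Put
\[
T_j=\big\{\Delta/\|\Delta\|:\ \Delta=n(Q-P),\ Q\in\cS_{d(n)}(n/j)\big\}.
\]
Let $r_j$ be the infimum of the norms $\|\Delta\|$ occurring here. Since $nH^2(Q,P)\ge j$, Lemma \ref{lem:basic} gives $r_j\to\infty$, and we consider only $j$ with $r_j\ge1$. Every $\Gamma\in T_j$ satisfies $\Gamma\ge-\lambda/r_j$.

Call a sequence of sets $T_j'\subseteq T_j$ \emph{evasive} if, for every $k$, infinitely many $j$ have the following property: for any $k$ kernels $w_i$ of order one there is a $\Gamma\in T'_j$ with $\max_i|w_i[\Gamma]|<1/k$. By the choice of $n_j$, any $j^2$ such kernels are smaller than $1/j$ in modulus at some point of $T_j$. So $(T_j)$ is evasive. If the union of two sequences is evasive, then so is one of them, since otherwise their witnessing kernels could be pooled.

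\medskip
\noindent\emph{Claim.} There is a $c>0$ such that, for every $k$, infinitely many $j$ have the following property: for any kernels $f_1,\dots,f_k$ of orders at most $k$, the convex hull of $T_j$ contains a $\Gamma$ with $\|\Gamma\|\ge c$ and $\max_i|f_i[\Gamma]|\le1/k$.
\medskip

We first show that the claim suffices. Fix $K\ge1$ and $k$, and take $j$ as in the claim with $r_j\ge K$. Given a test, apply the claim to its first $k$ kernels in Proposition \ref{prop:exp}. The model is convex and contains $P$, so $K\Gamma=n(Q-P)$ for some $Q$ in the model. As $\|\Gamma\|\le1$, the power at $Q$ exceeds the size by at most $\eta(K,k)$. Also, $h=\sqrt n\,H(Q,P)$ satisfies $3h+2h^2\ge Kc$. Letting $k\to\infty$ and then $K\to\infty$, and using \eqref{eq:tv}, we get $\liminf_nb_{n,d(n)}=0$. So (a) fails.

To prove the claim, put $T_j(s,M)=\{\Gamma\in T_j:\|(\Gamma-M\lambda)_+\|_1\ge s\}$ for $0<s\le1$ and $M\ge1$.

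\medskip
\noindent\emph{Case 1: for some $s$, the sequence $T_j(s,M)$ is evasive for every $M$.} We take $c=s/2$. Given $k$, let $N=2k^3$ and $M=2N/s$. For infinitely many $j$, whatever the $f_i$, we can choose $\Gamma_1,\dots,\Gamma_N\in T_j(s,M)$ successively so that
\[
|f_i[\Gamma_{l_1},\dots,\Gamma_{l_q}]|\le1/N\qquad\text{whenever }l_1<\dots<l_q ,
\]
where $q$ is the order of $f_i$. Indeed, each new $\Gamma_l$ is subject to at most $kN^k$ conditions, and by Lemma \ref{lem:basic} each condition is given by a kernel of order one.

Let $\Gamma$ be the average of the $\Gamma_l$. In the multilinear expansion of $f_i[\Gamma]$, the fraction of terms with a repeated index is at most $k^2/N$, and each such term has modulus at most one. Hence $|f_i[\Gamma]|\le(1+k^2)/N\le1/k$.

It remains to bound $\|\Gamma\|$ from below. Choose sets $A_l$ with $\Gamma_l(A_l)\ge M\lambda(A_l)+s$. Lemma \ref{lem:basic} gives $\Gamma_l(A_l)\le\max(1,\sqrt{\lambda(A_l)})$, which forces $\lambda(A_l)\le1/M$. The union $A$ of the $A_l$ thus has $\lambda(A)\le s/2$, so $\mathbf 1_A$ is a kernel. Since $\Gamma_l\ge-\lambda$, we have $\Gamma_l(A)\ge s/2$ for every $l$. Therefore $\|\Gamma\|\ge\Gamma(A)\ge s/2$.

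\medskip
\noindent\emph{Case 2: otherwise.} For every $s$ there is then an $M$ such that $T_j\setminus T_j(s,M)$ is evasive. We take $c=1$. Given $k$, fix $s$ with $k2^ks\le1/(2k)$, take the corresponding $M$, and put $\sigma=2M$. Fix an integer $N\ge8k^3\sigma^{2k}$ and put $\gamma=1/(4N)$.

Write each $\Gamma\in T_j\setminus T_j(s,M)$ as $g\lambda+S$ with $S=(\Gamma-M\lambda)_+$. Then $\|S\|_1<s$, $-1/r_j\le g\le M$ and $\|g\lambda\|\le2$. The function $g/\max(M,\|g\|_{L^2(\lambda)})$ is a kernel, so $\|g\|^2_{L^2(\lambda)}\le2\max(M,\|g\|_{L^2(\lambda)})$. It follows that $\|g\|_{L^2(\lambda)}\le\sigma$ and that $w=g/\sigma$ is a kernel. The set $A=\{|w|>\gamma\}$ has $\lambda(A)\le\gamma^{-2}$, so $\gamma\mathbf 1_A$ is a kernel too.

For infinitely many $j$ with $r_j\ge\gamma^{-3}$ we can therefore choose $\Gamma_1,\dots,\Gamma_N$ successively, with associated $g_l,S_l,w_l,A_l$, so that
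\[
|w_{l'}[\Gamma_l]|\le\gamma\quad\text{and}\quad|\Gamma_l(A_{l'})|\le\gamma\qquad\text{for }l'<l .
\]
Then $S_l(A_{l'})\le\Gamma_l(A_{l'})+\lambda(A_{l'})/r_j\le2\gamma$, and
\[
\Big|\int g_lw_{l'}\,d\lambda\Big|\le|w_{l'}[\Gamma_l]|+\gamma\|S_l\|_1+S_l(A_{l'})\le4\gamma=1/N .
\]
Lemma \ref{lem:bessel} now yields an $l$ with $\max_i|f_i[g_l\lambda]|\le1/(2k)$. Replacing $g_l\lambda$ by $\Gamma_l$ one argument at a time changes each value by at most $k2^ks\le1/(2k)$ in total. So $\Gamma=\Gamma_l$ proves the claim. \qed

\subsection{Proofs of Theorem \ref{thm:orth} and Corollary \ref{cor:bu}}

\begin{proof}[Proof of Theorem \ref{thm:orth}]
Fix $d$ and put $\sigma=2M$. On the shell write $m(Q-P)=g_Q\cdot mP+S_Q$. By Assumption \ref{as:tail}, $\|S_Q\|_1\to0$ uniformly on $\cS(m)$ as $m\to\infty$. For large $m$,
\[
1/2\le\|g_Q\|_{L^2(mP)}\le\sqrt2(1+\sqrt M)\le\sigma .
\]
The lower bound follows from Part 2 of Lemma \ref{lem:basic}, and the upper bound from $|\min(z^2,M)-1|\le(1+\sqrt M)|z-1|$. In particular, $g_Q/\sigma$ is an $m$-kernel.

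Suppose that $\kappa_d\ge N\ge8k^3\sigma^{2k}$. For arbitrarily large $m$ and any $k$ kernels of orders at most $k$, Lemma \ref{lem:bessel} gives a $Q\in\cS(m)$ with $\max_i|f_i[g_Q\cdot mP]|\le1/(2k)$. By Lemma \ref{lem:basic}, adding $S_Q$ changes these values by $o(1)$, uniformly in the kernels. Hence $D_d>k$. This proves the first two assertions.

For the converses, note first that every $D_d(m)$ is finite. Otherwise, by Step 1 of the proof of Theorem \ref{thm:main}, the infimum of the power of any test over $\cS(m)$ would be at most its size for all $n\ge m$, contrary to the hypothesis.

Now let $\kappa_d<N$ with $N\ge2$. For large $m$, a maximal family $Q_1,Q_2,\dots$ in $\cS(m)$ with pairwise cosines of modulus at most $1/N$ has fewer than $N$ members. By maximality, every $Q\in\cS(m)$ has a cosine of modulus above $1/N$ with some $Q_l$. Then
\[
\big|(g_{Q_l}/\sigma)[m(Q-P)]\big|\ge1/(4N\sigma)-o(1).
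\]
Thus $D_d\le\lceil5N\sigma\rceil$, which gives both converses.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bu}]
Passing to a submodel cannot increase $D_d$, so restrict $\theta$ to the ball. By compactness, $H(P_\theta,P)\to0$ is then equivalent to $\theta\to0$. Let $\bar P_\theta=(P_\theta+P_{-\theta})/2$. Since $(P_\theta-8P)_+\le2(\bar P_\theta-4P)_+$, inequality \eqref{eq:spike} gives Assumption \ref{as:tail} with $M=8$. It suffices to show that $\kappa_d\ge d$.

For large $m$, the set $W_m$ of all $\theta$ with $\max_\pm mH^2(P_{\pm\theta},P)<1$ is an open symmetric neighborhood of $0$ whose closure lies in the interior of the ball. These sets shrink to $\{0\}$. Put $\Delta_\theta=m(P_\theta-P)$. By the hypothesis and Lemma \ref{lem:basic}, $\|\Delta_\theta+\Delta_{-\theta}\|_{(m)}\to0$ uniformly on $\partial W_m$.

The Borsuk--Ulam theorem states that a continuous map from the boundary of a bounded open symmetric neighborhood of $0\in\R^d$ into $\R^{d-1}$ takes the same value at some pair $\pm\theta$ \citep[Section 4]{deimling}. Given at most $d-1$ kernels $w_i$ of order one, there is thus a $\theta\in\partial W_m$ with $w_i[\Delta_\theta]=w_i[\Delta_{-\theta}]$ for all $i$. Both sides are then $o(1)$, uniformly in the kernels, and one of $P_\theta$, $P_{-\theta}$ lies in $\cS(m)$.

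Apply this successively to the kernels $g_Q/\sigma$ of the measures already chosen. We obtain $d$ members of $\cS(m)$ whose scores have norms at least $1/2$ and pairwise inner products $o(1)$ in $L^2(mP)$. Hence $\kappa_d\ge d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dep}}

We use a truncated form of the mixture argument of KP. Fix $r>0$, and put $L_i=L_d(re_i)$, where $e_i$ is the $i$-th unit vector. The law of $L_i$ does not depend on $i$ or $d$. Since $L_iL_j=L_d(re_i+re_j)\exp(r^2J_{d,ij})$, all $M,\varepsilon>0$ satisfy
\[
\E\big(\min(L_i,M)\min(L_j,M)\big)\le e^{r^2\varepsilon}+M^2\,\PP(J_{d,ij}>\varepsilon).
\]
So $Y=N^{-1}\sum_i\min(L_i,M)$ has $\limsup_d\E Y^2\le1$. Its mean is $1-\gamma_M$, where $\gamma_M=\E(L_1-M)_+$ tends to zero as $M\to\infty$. For $\bar L=N^{-1}\sum_iL_i$ it follows that $\limsup_d\E|\bar L-1|\le\gamma_M+\sqrt{2\gamma_M}$. Hence $\E|\bar L-1|\to0$ as $d\to\infty$.

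A measure with likelihood ratio $L$ is at total variation distance $1-\E\min(L,1)$ from the null, the expectation being taken under the null. As $n\to\infty$, the distance of each $\PP_{n,d,\theta_{n,d}(re_i)}$ from the null thus tends to $1-a_r$, where $a_r=\E\min(L_1,1)$. The distance of their average tends to a limit not exceeding $\E|\bar L-1|$. Therefore
\[
\liminf_nt_{n,d}\ge1-a_r,\qquad\beta_d\le\max(a_r,\E|\bar L-1|).
\]
Since $J_{d,11}>0$, dominated convergence gives $a_r\to0$ as $r\to\infty$. Lemma \ref{lem:diag} applies. \qed

\subsection{Additional material for Section \ref{sec:cell} and Example \ref{ex:reg}}\label{sec:examples}

\emph{The multinomial model.} The model \eqref{eq:cell}, together with $P$, is star-shaped, and $t=1$ is distinguishable. We check condition (c) of Theorem \ref{thm:rate}, writing $m=n/R$. Up to absolute constants, $H^2(Q,P)\asymp\min(t,dt^2)$. For large $m$ the shell is nonempty and invariant under permutations of the cells, and on it $mt\asymp\max(1,\sqrt{m/d})$.

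Let $f$ be an $m$-kernel of order $q$. The function $f[\delta_{x_1}-P,\dots,\delta_{x_q}-P]$ is an orthogonal projection of $f$ in $L^2(P^q)$. Keeping only its diagonal values gives $d^{-q}\sum_af[\delta_a-P]^2\le m^{-q}$. On the shell, therefore,
\[
\frac1d\sum_af[mt(\delta_a-P)]^2\le C^q\max\Big(\frac{d^{q-1}}{m^q},\frac1d\Big)
\]
with an absolute constant $C$. If \eqref{eq:cellanswer} fails for every $c$, then $d\to\infty$ and $d\le n^{1+o(1)}$ along a subsequence. There the bound tends to zero for all $q$ and $R$, so (c) fails. The same bound shows that kernels of order below $q$ do not suffice when $d\asymp n^{q/(q-1)}$.

Conversely, let \eqref{eq:cellanswer} hold and take $m=n$. If $d\le1/c$, use the $d$ kernels $\sqrt{d/m}\,\mathbf 1\{x=a\}$. If $d\ge n^{1+c}$, use $\mathbf 1\{x_1=\dots=x_q\}$ with $q=\lceil1+1/c\rceil$. It satisfies \eqref{eq:kernel}, and its value at $mt(\delta_a-P)$ is $(mt)^q(1-o(1))$. In both cases the largest value is bounded away from zero on the shell, so (c) holds.

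\medskip
\noindent\emph{The regression model.} For fixed $d$, least squares applied to $y-\E u$ is uniformly consistent. Hence $H(P_\theta,P)\to0$ if and only if $\theta\to0$, and the tests required in Theorem \ref{thm:orth} exist. As $\theta\to0$, uniformly in $(x,y)$,
\[
\frac{dP_\theta}{dP}-1=-\tfrac12\mathbf 1\{0\le y<x'\theta\}+\mathbf 1\{x'\theta\le y<0\}+O(|\theta|_d).
\]
So Assumption \ref{as:tail} holds with $M=3$, and $H^2(P_\theta,P)\sim\frac13(\sqrt2-1)^2|\theta|_d$. The inner product in $L^2(P)$ of the scores at $\theta$ and $\vartheta$ is
\[
\tfrac16\E\min\{(x'\theta)_+,(x'\vartheta)_+\}+\tfrac13\E\min\{(x'\theta)_-,(x'\vartheta)_-\}+o(|\theta|_d+|\vartheta|_d).
\]
The two expectations add up to $(|\theta|_d+|\vartheta|_d-|\theta-\vartheta|_d)/2$. Within a shell the norms of $\theta$ and $\vartheta$ differ by a factor of at most $2+o(1)$, so rescaling $\vartheta$ to the norm of $\theta$ changes each expectation by at most that factor. Up to $o(1)$, the cosine of the scores therefore lies between two positive absolute multiples of $2-|v-w|_d$, where $v=\theta/|\theta|_d$ and $w=\vartheta/|\vartheta|_d$. Every direction occurs in $\cS_d(m)$ for large $m$. Thus $\kappa_d\to\infty$ is equivalent to the condition \eqref{eq:reg}, and Theorems \ref{thm:main} and \ref{thm:orth} give the assertion.

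\end{document}
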